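\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\C{\mathbf{C}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Solotareff's Problem in Every Degree, and\\
Large Galois Groups in Best Polynomial Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solotareff's problem, a long-standing challenge for quantifier elimination (QE), asks for the best uniform approximation on $[-1,1]$ to $x^n+rx^{n-1}$ by a polynomial of degree at most $n-2$. We give a solution formula for every $n\ge3$ throughout the difficult range $r>n\tan^2(\pi/2n)$. The coefficients are rational functions of $r$ and of the least real root of one irreducible polynomial. This polynomial can be computed in time polynomial in $n$, and its Galois group over $\Q(r)$ is the full symmetric group. We then allow any number of parameters. Let $m\ge2$, and let $f$ be monic of degree $n\ge m+2$, with $f^{(m+1)}$ free of zeros on $[-1,1]$. We prove that the best approximation to $f$ of degree at most $m$, as an algebraic function of the coefficients of $f$, has a Galois group containing the alternating group on all of its $N$ branches. For $m\ge3$, every expression for it by nested roots must therefore use a polynomial of degree at least $N$.
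\end{abstract}

\section{Introduction}
Quantifier elimination (QE) by cylindrical algebraic decomposition (CAD) is often applied to problems whose variables divide into parameters and unknowns. Davenport, England and McCallum \cite{DEM26} argue that the output should then express the unknowns in terms of the parameters, and they show how CAD can do this by nested root expressions. Their main example is Solotareff's approximation problem in degree 4, for which they justify Collins' solution: one unknown is the larger real root of a quartic, singled out from seven factors of an iterated resultant. The example raises two questions. What replaces this quartic, and the rule for choosing its root, in higher degree? And could another formulation, variable ordering or choice of equational constraints (ECs) give simpler root expressions?

Our first main result answers both questions for Solotareff's problem in every degree $n\ge3$ (Theorem \ref{thm:sol}). For $r>n\tan^2(\pi/2n)$, the best approximation to $x^n+rx^{n-1}$ is a rational function of $r$ and of the \emph{least real root} of an irreducible polynomial $\rho_n(r,z)$, whose degree in $z$ is
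\[
d_n=\frac{n^2}{4}\prod_{p\mid n,\ p\text{ an odd prime}}\Bigl(1-\frac1{p^2}\Bigr).
\]
The Galois group of $\rho_n$ over $\Q(r)$ is the full symmetric group. The formula can be computed in time polynomial in $n$, because the problem has a QE formulation whose number of variables does not grow with $n$ (Theorem \ref{thm:qe}).

Our second main result concerns any number of parameters (Theorem \ref{thm:gen}). We approximate a polynomial $f$ of degree $n$ by one of degree at most $m$, where $2\le m\le n-2$, under the classical hypothesis that $f^{(m+1)}$ has no zero on $[-1,1]$. The best approximation is an algebraic function of the coefficients of $f$, and we prove that its Galois group is always alternating or symmetric. For $m\ge3$ it follows that no method can break the solution into root extractions of lower degree.

\subsection{Notation}
\begin{description}
\item[$n,m,s$:] The degree of the given polynomial, the degree bound for the approximation, and the number $s=n-m-1$ of parameters.
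\item[$f$:] The given polynomial $x^n+r_1x^{n-1}+\dots+r_sx^{m+1}$; lower terms do not affect the problem. We put $r=(r_1,\dots,r_s)$. Solotareff's problem is the case $s=1$, for which we put $S_n=n\tan^2(\pi/2n)$.
\item[$P$:] A polynomial with $\deg(P-f)\le m$, regarded as the error of the approximation $f-P$.
\item[$t$:] The interval is $[-t,t]$. We are interested in $t=1$, but the proofs let $t$ vary.
\item[$T_k$:] The Chebyshev polynomial of degree $k$.
\item[$\Sym,\Alt$:] The symmetric and alternating groups.
\end{description}

\subsection{Examples}
\begin{example}
For $n=3$, $s=1$ and $r>S_3=1$, the error has derivative $3x^2+2rx-1$. The best approximation is determined by the smaller root of $3\rho_3=3z^2+2rz-1$, which is the critical point of the error lying outside $[-1,1]$. We shall use this critical point as the unknown in every degree.
\end{example}

\begin{example}\label{ex:4}
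For $n=4$ we find
\[
6912\,\rho_4(r,z)=(4z+3r)(12z+r)^3-256(4z+r)^2 .
\]
For $n=5,\dots,12$ the degrees $d_n$ are $6,8,12,16,18,24,30,32$.
\end{example}

\subsection{Outline of the paper}
Section 2 reviews earlier work and lists the results that we quote. Section 3 sets up a system of ECs, studies it locally, and gives the polynomial time formulation. Section 4 treats Solotareff's problem. Section 5 passes to any number of parameters by shrinking the interval to a point. Section 6 returns to the examples, and Section 7 concludes.

\section{Background material}

\subsection{Existing work}
Solotareff (Zolotarev) solved his problem in 1868. For $0\le r\le S_n$ the error is a rescaled Chebyshev polynomial, and for $r>S_n$ he expressed it by elliptic functions \cite{Achieser}. Collins \cite{Collins96} treated $n=3,4$, and $n=5$ in part, by QE. Kaltofen \cite{Kaltofen00} posed the higher degrees as a challenge. Lazard \cite{Lazard06} reached several further degrees, and Rack and Vajda \cite{RV19} obtained explicit algebraic solutions for $6\le n\le12$.

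Systems of algebraic equations that characterize the solution for general $n$ are known \cite{SY95,Malyshev,Schiefermayr}. They rest on the Pell--Abel equation, as does our work; see \cite{Bogatyrev} for this method, which goes back to Chebyshev. The components of the space of solvable Pell--Abel equations are classified in \cite{BG}. The radical parametrizations for $n\le7$ discussed in \cite{RV6,RV7} use an auxiliary parameter, and do not express the solution by radicals in $r$. Large Galois groups have been computed for some low-degree best approximations to $\sqrt{1+x^2}$ \cite{FGNV}. To our knowledge, none of these works determines the Galois groups, or proves the root selection rule, for general $n$.

\subsection{Results that we use}
\begin{description}
\item[(F1)] The best approximation is unique and depends continuously on the data. Its error attains its maximum modulus, with alternating signs, at $m+2$ points. If $s=1$ and $r>S_n$, these points include $\pm1$, and the remaining zero of $P'$ is less than $-1$ \cite{Achieser,RV7}.
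\item[(F2)] Let $\Delta$ be squarefree. The non-constant $P$ with $P^2-\Delta Q^2=1$ for some polynomial $Q$ are the polynomials $\pm T_k(P_1)$, where $P_1$ is one of least degree. That degree is the order of the difference of the two points at infinity in the Jacobian of $y^2=\Delta$. It is 1 if $\Delta$ is quadratic \cite[Section 2]{BG}.
\item[(F3)] Take $m$ weighted homogeneous equations in $m$ unknowns and some parameters, all of positive weight. Suppose that the origin is the only solution when the parameters vanish. Then the projection to parameter space is finite and flat. Its degree is the product of the weights of the equations divided by that of the unknowns. With the parameters set to zero, adding terms of higher weight does not change the multiplicity of the origin \cite[Section 12]{AGV}.
\item[(F4)] (Jordan.) A primitive permutation group of degree $d$ contains $\Alt(d)$ if it contains a 3-cycle, or a cycle of prime length at most $d-3$ \cite[Theorems 13.3 and 13.9]{Wielandt}.
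\item[(F5)] For $x\ge25$ there is a prime between $x$ and $6x/5$ \cite{Nagura}. Together with the primes $3,5,7,11,17,23,37$, this shows that for $n\ge4$ the largest prime $\ell<n$ satisfies $\ell\ge3n/5$. In particular $\ell\nmid2n$.
\end{description}
We identify Galois groups over $\C(r)$ with monodromy groups.

\section{Framework: equational constraints for best approximation}

\subsection{The system}
Put $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. Let $(E,F)=(x-t,\,x+t)$ if $m$ is even, and $(E,F)=(x^2-t^2,\,1)$ if $m$ is odd.

\begin{definition}
A \emph{solution} over $(t,r)\in\C^{s+1}$ consists of monic $A,B\in\C[x]$ of degrees $a,b$, a polynomial $P$ with $\deg(P-f)\le m$, and $L\in\C$, such that
\begin{equation}\label{eq:sys}
P-L=EA^2U,\qquad P+L=FB^2V,\qquad P'=nABR
\end{equation}
for some polynomials $U,V,R$. These are necessarily monic of degree $s$.
\end{definition}

A best approximation whose alternation points include $\pm t$ gives a solution. We take $L=P(t)$, and the roots of $A$ and $B$ are the interior alternation points at which $P=L$ and $P=-L$, respectively. Every solution satisfies $P(t)=L=(-1)^{m+1}P(-t)$.

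Put $Q=AB$ and $\Delta=(x^2-t^2)UV$. Then
\begin{equation}\label{eq:pell}
P^2-\Delta Q^2=L^2,\qquad \Delta P'^2=n^2R^2(P^2-L^2).
\end{equation}
Hence, at infinity, with $\sqrt\Delta\sim x^{s+1}$,
\begin{equation}\label{eq:log}
P'/P=nR/\sqrt\Delta+O(x^{-2n-1}).
\end{equation}

We can eliminate $P$ and $L$. The derivative $P'$ is $Q$ times the quotient of $f'$ by $Q$. Let $P_0$ be an antiderivative of this product, and put
\[
K_A=\mathrm{rem}(P_0,EA^2)'/A,\qquad K_B=\mathrm{rem}(P_0,FB^2)'/B.
\]
These are polynomials in $x$, with $b$ and $a$ coefficients respectively, and they are linear in $f$. They vanish exactly when both remainders are constant, and the two constants then determine $L$ and $P(0)$. So \eqref{eq:sys} is equivalent, over any $\Q$-algebra, to the $m$ equations $K_A=K_B=0$ in the $m$ coefficients of $A$ and $B$.

Give $x$ and $t$ weight 1, and give weight $i$ to $r_i$ and to the $i$th non-leading coefficients of $A$ and $B$. The equations are then homogeneous, of weights
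\begin{equation}\label{eq:wts}
s+1,\dots,s+b\quad\text{and}\quad s+1,\dots,s+a .
\end{equation}
Let $X$ be the scheme they define, and let $\pi:X\to\C^{s+1}$ be the projection to $(t,r)$. The \emph{multiplicity} of a solution is its multiplicity in its fibre of $\pi$. A solution of multiplicity 1 is \emph{simple}.

\subsection{Local structure}

\begin{lemma}\label{lem:zero}
If $L=0$, then every root of $P$ is a multiple root of $\Delta$. So $P$ has at most $s+1$ distinct roots, and $\pm t$ are among them. If also $(t,r)=0$, then $P=x^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:pell}, $\Delta=(nRP/P')^2$, which gives the first claims. If $(t,r)=0$, then $P$ has at most $s$ distinct non-zero roots, and its first $s$ power sums vanish. By Vandermonde's determinant it has no non-zero root.
\end{proof}

Thus the locus $L=0$ has dimension at most $s$. By homogeneity, the locus $t=L=0$ is finite over the hyperplane $t=0$.

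For a given solution, put $w=(x^2-t^2)Q$, and let $\lambda(g)$ be the coefficient of $x^{-1}$ in the expansion of $g/w$ at infinity. The functional $\lambda$ is the divided difference at the roots of $w$. It annihilates the multiples of $w$ and the polynomials of degree at most $m$.

\begin{lemma}\label{lem:smooth}
Consider a solution with $L\ne0$.
\begin{enumerate}
\item[(a)] The scheme $X\cap\{t=\mathrm{const}\}$ is smooth of dimension $s$ at this solution.
\item[(b)] $P$ is the only monic polynomial of degree $n$ for which $P^2-\Delta Q^2$ is a non-zero constant for some $Q$. Hence $t$ and $\Delta$ determine the solution.
\item[(c)] Every multiple root of $\Delta$ is a root of $R$. Every integral of $\omega=R\,dx/\sqrt\Delta$ between two roots of $\Delta$ lies in $(\pi i/n)\Z$.
\item[(d)] If $EA\mid\dot P-\dot L$ and $FB\mid\dot P+\dot L$, for a polynomial $\dot P$ and a constant $\dot L$, then $\lambda(\dot P)=\lambda(f)\dot L/L$. If also $\deg\dot P\le m$ and $\lambda(f)\ne0$, then $\dot P=\dot L=0$.
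\item[(e)] If $\lambda(f)\ne0$ and $\gcd(A,U)=\gcd(B,V)=1$, then the solution is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $EA$ and $FB$ are coprime, the third equation of \eqref{eq:sys} follows from the other two. So the scheme is locally the zero scheme of the map
\[
(A,U,B,V,L)\mapsto FB^2V-EA^2U-2L
\]
from $\C^{n+s}$ to the polynomials of degree less than $n$. The image of its differential is spanned by 1 and by the multiples, of degree less than $n$, of the coprime polynomials $G_1=EA\gcd(A,U)$ and $G_2=FB\gcd(B,V)$.

The product $G_1G_2$ divides $(x^2-t^2)P'$, so has degree at most $n+1$. If its degree is at most $n$, the multiples already span everything. Otherwise they span a hyperplane, and this hyperplane does not contain 1. Indeed, if $2L=M_2-M_1$ with $G_i\mid M_i$ and $\deg M_i<n$, then $P-L-M_1=P+L-M_2$ has degree $n$ and is divisible by $G_1G_2$. So the differential is onto.

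(b) We may take $Q$ monic, and then $P/Q=\sqrt\Delta+O(x^{-n-m})$. For two such pairs we get $P\tilde Q-\tilde PQ=O(x^{m-n})$, so this polynomial is zero. As each pair is coprime, the pairs coincide. Finally $L=P(t)$, and $A$ is the part of $Q$ at whose roots $P=L$.

(c) Let $e$ be a multiple root of $\Delta$, and let $k\ge2$ be its multiplicity in $P^2-L^2$. Then \eqref{eq:pell} gives $2\,\mathrm{ord}_eR=\mathrm{ord}_e\Delta+k-2>0$. For the second claim, put $\Phi=P+Q\sqrt\Delta$. Then $n\omega=d\Phi/\Phi$, and $\Phi=\pm L$ at the roots of $\Delta$.

(d) The polynomial $\dot P-(\dot L/L)P$ is divisible by $w$, and $\lambda(P)=\lambda(f)$. This gives the formula. Under the further hypotheses it gives $\dot L=0$, so $w\mid\dot P$, so $\dot P=0$.

(e) Differentiating \eqref{eq:sys} shows that (d) applies to any tangent vector to the fibre. Hence $\dot P=\dot L=0$. Then $2\dot AU+A\dot U=0$ forces $\dot A=0$, and likewise $\dot B=0$.
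\end{proof}

Every component of $X$ has dimension at least $s+1$. By the two lemmas, $X$ therefore has pure dimension $s+1$ and is generically reduced. Outside a hypersurface defined over $\Q$, the map $\pi$ is a finite covering on which $L\ne0$. We refer to the \emph{sheets} of this covering, and all loops are taken to avoid the hypersurface.

The next lemma describes the sheets near a solution with $L=0$.

\begin{lemma}\label{lem:cluster}
Take a solution with $L=0$ and $P=\prod_{i=0}^s(x-\xi_i)^{n_i}$, where the $\xi_i$ are distinct and $n_i\ge1$. For nearby solutions write $\Delta=\prod_i\bigl((x-c_i)^2-\delta_i^2\bigr)$, with $c_i$ near $\xi_i$ and $\delta_i$ small. There are holomorphic functions $\eta_i,\psi_j$ of $(c,\delta_0^2,\dots,\delta_s^2)$ near $(\xi,0)$ such that every nearby solution with $L\ne0$ satisfies
\[
P(c_i+\delta_i)=\eta_i\,\delta_i^{n_i}\quad(0\le i\le s),\qquad p_j=\psi_j\quad(1\le j\le s).
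\]
Here $p_j$ is the $j$th power sum of the roots of $f$. At $\delta=0$ we have $\psi_j=\sum_in_ic_i^j$ and $\eta_i=2^{1-n_i}\prod_{k\ne i}(c_i-c_k)^{n_k}$.
\end{lemma}

\begin{proof}
Fix a small circle $C_i$ about each $\xi_i$. The function $\Phi=P+Q\sqrt\Delta$ is holomorphic and has no zeros outside the segments $I_i=[c_i-\delta_i,c_i+\delta_i]$. On $C_i$ it is close to $2\prod_k(x-\xi_k)^{n_k}$, so it has winding number $n_i$. In particular $\delta_i\ne0$.

The conditions $n\oint_{C_i}\omega=2\pi\sqrt{-1}\,n_i$, for $1\le i\le s$, are linear in the coefficients of $R$. At $\delta=0$ they prescribe the values $R(c_i)$. So they determine $R$ holomorphically in $(c,\delta^2)$, and \eqref{eq:log} then gives the functions $\psi_j$.

Put $y_i=\sqrt{(x-c_i)^2-\delta_i^2}\sim x$ and $J_i=x-c_i+y_i$. The function
\[
h=\log\Bigl(2^{n-1}\Phi\Big/\prod_iJ_i^{n_i}\Bigr),\qquad h(\infty)=0,
\]
is single-valued outside the segments, and $h'=nR/\sqrt\Delta-\sum_in_i/y_i$. So on the circles $h$ is holomorphic in $(c,\delta^2)$, and it vanishes when $\delta=0$.

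Inside $C_i$ write $\Phi=J_i^{n_i}e^{g}$, where $g=h+\sum_{k\ne i}n_k\log J_k-(n-1)\log2$. The two boundary values of $\Phi$ on $I_i$ have product $L^2$, and those of $J_i$ have product $\delta_i^2$. So the boundary values of $g$ have constant sum, equal to $2g(c_i+\delta_i)$. Shrinking $C_i$ onto $I_i$ gives
\[
\oint_{C_i}\frac{g\,dx}{y_i}=2\pi\sqrt{-1}\;g(c_i+\delta_i).
\]
Since $J_i(c_i+\delta_i)=\delta_i$, this integral defines the required $\eta_i=e^{g(c_i+\delta_i)}$. Setting $\delta=0$ gives its stated value.
\end{proof}

\subsection{A formulation with few variables}
Equation \eqref{eq:log} shows that $P$ is determined by $R$ and $\Delta$. This observation is classical \cite{Bogatyrev}, and it has the following consequence for QE.

\begin{theorem}\label{thm:qe}
Fix $s\ge1$. In time polynomial in $n$, one can compute quantifier-free formulas defining the coefficients of the best approximation to $f$ on $[-1,1]$ as functions of $r\in\R^s$.
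\end{theorem}

\begin{proof}
Let $\mathbf u$ list the $3s+2$ coefficients of monic polynomials $R$ and $\Delta$ of degrees $s$ and $2s+2$. Let $\Pi_{\mathbf u}$ be the monic polynomial of degree $n$ whose $j$th power sum, for $1\le j\le n$, is the coefficient of $x^{-j-1}$ in $nR/\sqrt\Delta$. By Newton's identities, its coefficients are polynomials in $\mathbf u$ of degree at most $n$ and bit size $O(n\log n)$, computable in polynomial time.

The optimal error $P$ has at least $m$ interior alternation points. Let $Q$ be the monic polynomial with $m$ of them as its roots. Then $Q\mid P'$ and $Q^2\mid P^2-\|P\|^2$, so \eqref{eq:pell} and \eqref{eq:log} hold for some real $R$ and $\Delta$. Thus $P=\Pi_{\mathbf u}$ for some real $\mathbf u$.

Let $C(r,\mathbf u)$ be the $s$ equations expressing $\deg(\Pi_{\mathbf u}-f)\le m$. By uniqueness, $y$ is the coefficient of $x^i$ in the best approximation if and only if
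\begin{align*}
(\exists\mathbf u)(\forall\mathbf u')(\forall x)(\exists x')\,\bigl[\,&C(r,\mathbf u)\wedge y=-\mathrm{coeff}_i(\Pi_{\mathbf u})\ \wedge\\
&\bigl(C(r,\mathbf u')\wedge x^2\le1\Rightarrow x'^2\le1\wedge\Pi_{\mathbf u}(x)^2\le\Pi_{\mathbf u'}(x')^2\bigr)\bigr].
\end{align*}
This formula has $7s+7$ variables. For a fixed number of variables, QE by CAD takes polynomial time \cite{Collins75}.
\end{proof}

\section{Solotareff's problem in every degree}
In this section $s=1$. We prove the following theorem.

\begin{theorem}\label{thm:sol}
Let $n\ge3$. There are polynomials $\rho_n,H_0,\dots,H_{n-2}\in\Q[r,z]$, computable in time polynomial in $n$, with the following properties.
\begin{enumerate}
\item[(a)] $\rho_n$ is monic of degree $d_n$ in $z$, and is irreducible over $\C$.
\item[(b)] For every $r>S_n$, the polynomial $\rho_n(r,z)$ has a real root, its least real root $\gamma$ is simple, and the best approximation to $x^n+rx^{n-1}$ on $[-1,1]$ is
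\[
\sum_{i=0}^{n-2}\frac{H_i(r,\gamma)}{(\partial\rho_n/\partial z)(r,\gamma)}\,x^i .
\]
\item[(c)] The Galois group of $\rho_n$ over $\Q(r)$ is $\Sym(d_n)$. Over $\C(r)$ it contains $\Alt(d_n)$, and it equals $\Sym(4)$ when $n=4$.
\end{enumerate}
\end{theorem}

The first subsection counts the sheets. The second bounds the number of sheets that can ramify over one value of $r$, which is the key to part (c). The third identifies the root and completes the proof.

Write $U=x-\alpha$, $V=x-\beta$ and $R=x-\gamma$. Expanding \eqref{eq:log} and $P/w$ at infinity gives
\begin{equation}\label{eq:gamma}
\gamma=\frac{\alpha+\beta}2+\frac rn,\qquad \lambda(f)=-\frac{\alpha+\beta}2 .
\end{equation}

\subsection{Counting the sheets}

\begin{lemma}\label{lem:finite}
For $s\le1$, the only solution over $(t,r)=0$ has $P=x^n$ and $L=0$. So $\pi$ is finite and flat, of degree $1$ if $s=0$ and of degree $\lfloor n^2/4\rfloor$ if $s=1$.
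\end{lemma}

\begin{proof}
By Lemma \ref{lem:zero}, (F3) and \eqref{eq:wts}, it suffices to exclude $L\ne0$. If $m$ is even, then $L=P(0)=-L$. If $m$ is odd and $s=0$, then $(B-xA)(B+xA)=2L$, which forces $L=0$.

If $m$ is odd and $s=1$, then $P^2-L^2=(x-\alpha)(x-\beta)(xQ)^2$. Suppose $L\ne0$. By (F2), $\pm P/L$ is $T_n$ of a linear polynomial, which has no constant term because $r=0$. As $n$ is odd, $L=P(0)=0$, a contradiction.
\end{proof}

Put $t=1$. If $L\ne0$ and $\Delta$ has a multiple root, then by (F2) $\pm P/L$ is $T_n$ of a linear polynomial which sends $\pm1$ to extremal points of $T_n$. There are only finitely many such solutions, so $\Delta$ is squarefree for generic $r$. Call a sheet \emph{primitive} if $P/L$ is a solution of least degree of the Pell--Abel equation for $\Delta$.

\begin{proposition}\label{prop:irr}
For $n\ge3$ the primitive sheets form a single monodromy orbit $O$, and $|O|=d_n>\frac12\lfloor n^2/4\rfloor$.
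\end{proposition}

\begin{proof}
By (F2), every sheet has $P/L=\pm T_k(P_1/L_1)$, with $P_1$ monic and of least degree. Here $k$ is odd, because $P(\alpha)=-P(\beta)$. For odd $k$, the polynomial $T_k(y)\mp1$ is $y\mp1$ times a square. So, for the right sign of $L_1$, the pair $(P,L)$ is a solution if and only if $(P_1,L_1)$ is a solution of degree $n/k$ with parameter $r/k$. Hence $\lfloor n^2/4\rfloor$ is the sum, over odd $k\mid n$, of the numbers of primitive sheets in degree $n/k$. M\"obius inversion gives $|O|=d_n$. Also $d_n>(8/\pi^2)n^2/4$.

For transitivity we use the classical link with modular curves. Take a primitive solution, and let $\mathcal E$ be the elliptic curve $y^2=\Delta$ with origin at $x=-1$. Let $\pm v$ be its points at infinity, and let $\Theta_e$ be its point over a root $e$ of $\Delta$. The function $\Phi=P+Qy$ has divisor $n(-v)-n(v)$, and $2v$ has order $n$ by (F2). Since $(\Phi+L)^2=2\Phi(P+L)$, the function $\Phi FV$ is a square. Half of its divisor therefore sums to zero in $\mathcal E$, which gives $nv=\Theta_\beta$. So $v$ has order $2n$, and $\Theta_1$ is a point of order 2 different from $nv$.

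Conversely, take any triple $(\mathcal E,v,\Theta)$ with $v$ of order $2n$ and $\Theta\ne nv$ of order 2. There is a unique even function $x$ with simple poles at $\pm v$, with $x(0)=-1$ and $x(\Theta)=1$. It gives a quartic $\Delta$ with labelled roots, and a Pell--Abel solution $P$ of least degree $n$. The triples form a connected curve, because $\mathrm{SL}_2(\Z)$ is transitive on such pairs $(v,\Theta)$ in $(\Q/\Z)^2$. The signs $P(e)/P(1)$ are constant on this curve. They are as required by \eqref{eq:sys} for one triple, hence for all. So the primitive solutions are the image of an irreducible curve.
\end{proof}

By homogeneity, letting $r\to\infty$ with $t=1$ is the same as letting $t\to0$ with $r=1$.

\begin{lemma}\label{lem:inf}
Let $r=1$ and $t\to0$. The sheets are as follows.
\begin{enumerate}
\item[(a)] For each odd $j<n$ there are exactly $j$ sheets, said to be of \emph{type $j$}, with $P\to x^{n-j}(x+1/j)^j$ and $L\to0$. On them $\gamma\to-(n-j)/(nj)$. They are distinguished by $\alpha-\beta\sim\zeta\kappa_jt^{(n-j)/j}$, where $\kappa_j\ne0$ and $\zeta$ runs through the $j$th roots of unity. They are primitive if $\gcd(j,n)=1$.
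\item[(b)] If $n$ is odd there are $(n-1)/2$ further sheets. They are power series in $t$ over $\Q(\cos(\pi/n))$, and on them $\gamma\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:zero}, a limit with $L=0$ has $P=x^{n-j}(x+1/j)^j$ with $0<j<n$. Apply Lemma \ref{lem:cluster} with $c_0=0$, $\delta_0=\pm t$ and $\alpha=c_1+\delta_1$. We get $P(\pm t)=\eta_0(\pm t)^{n-j}$, so $j$ is odd. The equation $p_1=\psi_1$ determines $c_1$ holomorphically from $(t,\delta_1)$. The remaining equation $\eta_1\delta_1^j=\eta_0t^{n-j}$ has $j$ small roots $\delta_1$, of the stated form. By Lemma \ref{lem:smooth}(b), there are at most $j$ sheets of type $j$.

A limit with $L\ne0$ requires $n$ odd. As in Lemma \ref{lem:finite}, $\pm P/L=T_n(cx+\cos(k\pi/n))$ with $0<k<n$, and $r=1$ gives $c=n\cos(k\pi/n)$. The values $k$ and $n-k$ give the same $P$, so there are at most $(n-1)/2$ such limits. Each has $\gamma=0$, and is simple by \eqref{eq:gamma} and Lemma \ref{lem:smooth}(e).

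These upper bounds add up to $\lfloor n^2/4\rfloor$, so all are attained. Finally, if $P/L=\pm T_k(P_1/L_1)$ and $L\to0$, then the limit of $P$ is a $k$th power, so $k\mid\gcd(j,n)$.
\end{proof}

\subsection{Bounding the ramification}
We now return to $t=1$. Call a solution a \emph{tripod} if $L\ne0$, $\Delta$ is squarefree and $\gamma\in\{\alpha,\beta\}$. The name refers to the shape of $P^{-1}([-L,L])$. Such trees are the extremal sets in Chebotarev's problem for three points \cite{MFR}, and their relation to torsion points is studied in \cite{Pakovich}. We shall not need either theory.

\begin{lemma}\label{lem:ram}
Solutions with $L=0$ occur only for real $r$, and their total multiplicity over any $r$ is at most $n/2$. A solution with $L\ne0$ is either simple or a tripod of multiplicity 2.
\end{lemma}

\begin{proof}
If $L=0$, then $P=(x-1)^j(x+1)^{n-j}$, and $r$ equals $r_0=n-2j$. This $P$ determines the solution. Apply Lemma \ref{lem:cluster} with $c_0+\delta_0=1$ and $c_1+\delta_1=-1$. Nearby solutions satisfy
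\[
\eta_0\delta_0^j+(-1)^n\eta_1\delta_1^{n-j}=0,\qquad r-r_0=j\delta_0+(n-j)\delta_1+O(|\delta|^2).
\]
On the smooth curve $r=r_0$ in the $\delta$-plane, the first expression vanishes to order $\min(j,n-j)$. There is no cancellation when $j=n/2$, since its leading term is then $4\delta_0^j$. This proves the first claim.

Let $L\ne0$. If $\alpha+\beta=0$, then $\Delta$ is even, so $P(-x)=(-1)^nP(x)$ by Lemma \ref{lem:smooth}(b). This contradicts $P(-1)=(-1)^{n-1}P(1)\ne0$. Hence $\lambda(f)\ne0$, and the solution is simple unless $A(\alpha)=0$ or $B(\beta)=0$.

Suppose that $A$ vanishes to order $e\ge1$ at $\alpha$; the other case is the same. Then $P'$ vanishes there to order at least $2e+\mathrm{ord}_\alpha E$. Comparing with $P'=nAB(x-\gamma)$ gives $\gamma=\alpha$, $e=1$ and $E(\alpha)\ne0$. So $\gamma$ is a simple root of $\Delta$, and $\Delta$ is squarefree by Lemma \ref{lem:smooth}(c). The solution is a tripod.

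Let $u$ be the root of $A$ near $\alpha$. The tangent line to the smooth curve $X\cap\{t=1\}$ is spanned by the vector with $\dot u=1$, $\dot\alpha=-2$ and $\dot P=\dot L=0$. So $\varepsilon=u-\alpha$ is a local parameter. The factor $(x-u)^2(x-\alpha)=x^3-e_1x^2+e_2x-e_3$ of $P-L$ is a holomorphic function of $(P,L)$, and $e_1^2-3e_2=\varepsilon^2$. So the derivative of $(P,L)$ with respect to $\varepsilon$ vanishes to order exactly 1.

Divide this derivative by $\varepsilon$ and put $\varepsilon=0$. We obtain a non-zero pair $(\dot P,\dot L)$ with the divisibility properties of Lemma \ref{lem:smooth}(d). Hence $\deg\dot P=n-1$. So $dr/d\varepsilon$ has a simple zero, and the multiplicity is 2.
\end{proof}

\begin{proposition}\label{prop:tripod}
There is no tripod over a real $r$. Over any $r$ there are fewer than $3n/5$ tripods.
\end{proposition}

\begin{proof}
For a tripod, name the roots of $\Delta$ as $\gamma$, $e_1=1$, $e_2=-1$ and $e_3$. By \eqref{eq:gamma}, $e_3=\gamma+c$, where $c=-2r/n$ is fixed. So $\gamma$ determines the tripod. We shall attach to it an integer in $(0,3n/5)$ which determines $\gamma$.

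We have $\omega^2=(x-\gamma)\,dx^2/\prod_j(x-e_j)$. Let $\{j,k,l\}=\{1,2,3\}$, and put $x=\gamma+\tau(e_j-\gamma)$ and $y_k=(x-e_k)/(e_j-\gamma)$. The integral of $\omega$ along $[\gamma,e_j]$ is $\pm\pi i\mu_j$, where
\[
\mu_j=\frac1\pi\int_0^1\sqrt{\frac{\tau}{1-\tau}}\;(y_ky_l)^{-1/2}\,d\tau .
\]
By Lemma \ref{lem:smooth}(c), $n\mu_j\in\Z$.

\emph{Step 1: $\gamma$ lies inside the triangle $e_1e_2e_3$.} The four roots are not all real. Otherwise the integral of $\omega$ between the middle two would be real and non-zero.

The numbers $\Im y_k$ and $\Im y_l$ do not depend on $\tau$, and we have just seen that they are not both zero. Suppose both are non-negative. Take the arguments of $y_k,y_l$ in $[0,\pi]$, indenting the path if a root lies on it. Then the integrand has negative imaginary part, contrary to $\mu_j\in\R$. Likewise they are not both non-positive.

So each line $\gamma e_j$ strictly separates $e_k$ from $e_l$, which proves the claim. In particular $c$, and hence $r$, is not real.

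From now on take principal arguments. The integrand then has positive real part, so $\mu_j>0$. Its imaginary part must vanish at some interior point $x_j$ of $[\gamma,e_j]$. This says that the ray from $x_j$ to $\gamma$ bisects the angle $e_kx_je_l$.

\emph{Step 2: the angles $\varphi_j=\angle e_k\gamma e_l$ are obtuse.} By the exterior angle theorem and the bisector property,
\[
\angle e_2e_3\gamma<\angle e_2x_3\gamma=\angle e_1x_3\gamma<\pi-\varphi_2 .
\]
Similarly $\angle e_3e_2\gamma<\pi-\varphi_3$. Adding these gives $\pi-\varphi_1<2\pi-\varphi_2-\varphi_3=\varphi_1$. The other two angles are treated in the same way.

After complex conjugation and the reflection $x\mapsto-x$, if necessary, we may assume that $\theta=\arg c\in[\pi/2,\pi)$. Then $\Im\gamma>0$.

\emph{Step 3: $\mu_2<3/5$.} At $x_3$ we have $\arg(x_3-1)+\arg(x_3+1)=2\theta\ge\pi$, so $\Re x_3\le0$. The bisector from $x_3$ therefore meets the real axis in $[-1,0]$, and $\gamma$ lies between $x_3$ and that point. Hence $\Re\gamma\le0$. Also $|\gamma|<1$, because $\varphi_3$ is obtuse. So $|\gamma+1|^2<2$, and for $x=-1+\tau(\gamma+1)$ we have
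\[
\frac{|x-1|^2}{|\gamma+1|^2}=\frac{4-4\tau\Re(\gamma+1)}{|\gamma+1|^2}+\tau^2\ge1+(1-\tau)^2 .
\]
Since $\varphi_1$ is obtuse, $|x-\gamma|\le|x-e_3|$ on this segment, and so $|\omega|\le|dx|/\sqrt{|x^2-1|}$ there. By convexity, $(1+y)^{-1/4}\le1-0.15y$ on $[0,1]$. Therefore
\[
\pi\mu_2\le\int_0^1\frac{1-0.15(1-\tau)^2}{\sqrt\tau}\,d\tau=1.84<\frac{3\pi}5 .
\]

\emph{Step 4: $\mu_2$ determines $\gamma$.} By Steps 1 and 2, $\gamma$ lies in the convex open set
\[
\mathcal D=\{\gamma:\ \Im\gamma>0,\ \ \theta-\pi/2<\arg(\gamma+1)<\theta<\arg(\gamma-1)\}.
\]
With $e_3=\gamma+c$, the integral $\mu_2$ is a holomorphic function of $\gamma\in\mathcal D$. We have $\partial\omega/\partial\gamma=c\,\omega/\bigl(2(x-\gamma)(x-e_3)\bigr)$, and $\omega$ vanishes at $\gamma$. So, up to a non-zero constant factor,
\[
\mu_2'(\gamma)=\int_0^1\frac{(e_3-x)^{-3/2}(x-1)^{-1/2}}{\sqrt{\tau(1-\tau)}}\,d\tau,\qquad x=\gamma-\tau(\gamma+1).
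\]
For $0<\tau<1$, the number $e_3-x=c+\tau(\gamma+1)$ has argument in $(\theta-\pi/2,\theta)$. The number $x-1$ has argument in $(\theta,\pi)\subseteq(\theta,\theta+\pi/2)$. So the integrand has argument in $(-2\theta-\pi/4,\,-2\theta+3\pi/4)$.

Thus $\mu_2'$ takes its values in a fixed open half-plane bounded by a line through 0. Integrating along segments shows that $\mu_2$ is injective on $\mathcal D$; this is the Noshiro--Warschawski argument. So $n\mu_2$ is the required integer.
\end{proof}

\subsection{Selecting the root, and proof of the theorem}

\begin{lemma}\label{lem:root}
Let $t=1$, $r>0$ and $z<-1$. At most one solution over $r$ has $\gamma=z$, and such a solution is simple.
\end{lemma}

\begin{proof}
If $L=0$ then $\gamma\in(-1,1)$. So $L\ne0$, and the solution is simple by Lemma \ref{lem:ram} and Proposition \ref{prop:tripod}. After the reflection $x\mapsto-x$ we have
\[
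\omega=\frac{(x-\gamma)\,dx}{\sqrt{(x^2-1)((x-\xi)^2-\delta^2)}},\qquad \gamma=-z>1,\quad \xi=\gamma+r/n .
\]
By Lemma \ref{lem:smooth}(b), it suffices to show that $\delta^2$ is determined.

If $\delta^2$ were not real, then $((x-\xi)^2-\delta^2)^{-1/2}$ would have imaginary part of constant non-zero sign on $[-1,1]$. Then $\int_{-1}^1\omega$ would not be imaginary, contrary to Lemma \ref{lem:smooth}(c). So $\Delta$ is real. By Lemma \ref{lem:smooth}(b) the whole solution is real. In particular $\alpha\ne\beta$ are real, and we may take $\delta>0$.

A multiple root of $\Delta$ would be both $\pm1$ and $\gamma$, so there is none. The integral of $\omega$ between the middle two roots is real, hence zero, so $\gamma$ lies between them. As $\gamma>1$, these roots are $1<\xi-\delta$. Thus
\[
\int\frac{\gamma-x}{\sqrt{x^2-1}}\,d\nu_\delta(x)=0,
\]
where $\nu_\delta$ is the probability measure on $(1,\xi-\delta)$ proportional to $dx/\sqrt{(\xi-x)^2-\delta^2}$. The integrand is strictly decreasing on $(1,\infty)$. For $1<x<\xi-\delta$ we have
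\[
\nu_\delta\bigl((x,\infty)\bigr)=\frac{\arccosh((\xi-x)/\delta)}{\arccosh((\xi-1)/\delta)} .
\]
This is strictly decreasing in $\delta$, because $\log\arccosh e^u$ is strictly concave: its derivative is $1/(v\tanh v)$, where $v=\arccosh e^u$. So the integral is strictly increasing in $\delta$, and vanishes for at most one $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sol}]
Let $q_i$ be the coefficient of $x^i$ in $f-P$. Taking the product and the sum over the sheets in $O$, put
\[
\rho_n(r,z)=\prod_O(z-\gamma),\qquad H_i(r,z)=\sum_Oq_i\,\frac{\rho_n(r,z)}{z-\gamma}.
\]
These lie in $\Q[r,z]$, because $\pi$ is finite and field automorphisms preserve the set of primitive sheets.

\emph{Parts (a) and (b).} By (F1), for $r>S_n$ the best approximation gives a solution which is continuous in $r$ and has $\gamma(r)<-1$. This solution is simple by Lemma \ref{lem:root}, so it is analytic in $r$. Its error has $n-1$ zeros in $(-1,1)$. So as $r\to\infty$ it is the sheet of type 1, which lies in $O$.

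By Lemma \ref{lem:root}, every root of $\rho_n(r,z)$ in $(-\infty,-1)$ is simple. Hence the number of real roots less than $\gamma(r)$ is constant for $r>S_n$. By Lemma \ref{lem:inf} this number is zero for large $r$, since $\gamma(r)/r\to-(n-1)/n$ and every other sheet has a larger limit. This proves (b).

By Proposition \ref{prop:irr}, $\rho_n$ is a power of an irreducible polynomial. It has a simple root, so (a) follows.

\emph{Part (c).} The case $n=3$ is clear. Let $n\ge4$, let $G$ be the monodromy group on $O$, and let $\ell$ be the largest prime less than $n$. By Lemma \ref{lem:inf}, the loop about $r=\infty$ acts on the sheets of type $j$ with order dividing $j$. It acts as an $\ell$-cycle on those of type $\ell$, which lie in $O$. No other $j<n$ is divisible by $\ell$, so a power of this loop is an $\ell$-cycle.

Consider a system of blocks for $G$, of size $k\ge2$. The $\ell$-cycle cannot move a block, as it would then move $\ell k$ sheets. So its support lies in one block, and $k\ge\ell\ge3n/5$.

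By Lemma \ref{lem:ram} and Proposition \ref{prop:tripod}, a loop about one finite branch point moves fewer than $6n/5\le2k$ sheets. It therefore fixes every block. Such loops generate the transitive group $G$, so there is only one block. Thus $G$ is a primitive permutation group.

For $n\ge5$ we have $\ell\le d_n-3$, since $d_5=6$, $d_6=8$ and $d_n>n^2/5$. So $G\supseteq\Alt(d_n)$ by (F4). For $n=4$, the group $G$ is transitive and contains a 3-cycle. It is generated by involutions by Lemma \ref{lem:ram}, so it is $\Sym(4)$.

It remains to find an odd permutation over $\Q(r)$. Take an automorphism of $\overline\Q$ that fixes the roots of unity of order prime to $\ell$ and generates the Galois group of the $\ell$th roots of unity. Apply it to the coefficients of the Puiseux series in Lemma \ref{lem:inf}. It fixes the sheets in part (b) of that lemma. On the sheets of type $j\ne\ell$ it multiplies $\zeta$ by a constant, so it has odd order there. On those of type $\ell$ it acts as an affine map of $\Z/\ell\Z$ whose multiplier is a primitive root, that is, as an $(\ell-1)$-cycle. So it is odd on $O$.

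\emph{Computation.} Modify the formula of Theorem \ref{thm:qe} so that it defines the graph of $\gamma+uq_i$ over $\{r>n,\ u\in\R\}$. Here $\gamma$ is specified by $\Pi_{\mathbf u}'(\gamma)=0\wedge\gamma<-1$. The number of variables is still bounded. The graph is Zariski dense in the zero set of the irreducible polynomial $M=\prod_O(z-\gamma-uq_i)$. So $M$ divides a non-zero polynomial in the output of QE.

Factorization in three variables takes polynomial time \cite{Kaltofen85}, and QE decides which factor vanishes on the graph. We scale that factor to be monic in $z$. Then $\rho_n=M|_{u=0}$ and $H_i=-\partial M/\partial u|_{u=0}$.
\end{proof}

\section{Any number of parameters}
Let $\Omega$ be the set of $r\in\R^s$ for which $f^{(m+1)}$ has no zero on $[-1,1]$. It is open and non-empty.

\begin{theorem}\label{thm:gen}
Let $m\ge2$ and $n\ge m+2$. On $\Omega$, the best approximation to $f$ of degree at most $m$ is given by one algebraic function of $r$. The number $N$ of its branches is at least $d_{m+2}$, and its Galois group over $\C(r)$ is $\Alt(N)$ or $\Sym(N)$.
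\end{theorem}

The proof works near the hyperplane $\mathcal H=\{t=0\}$. On a very short interval only the lowest terms of $f$ matter, so near $t=r_s=0$ we see a copy of Solotareff's problem of degree $m+2$. The first subsection controls the sheets as $t\to0$. The second shows that the alternating group of this copy can be realized without moving any other sheet. The third passes from this local statement to the global one.

\subsection{Shrinking the interval}
Over each point $(0,r)$ there is the \emph{trivial solution} $A=x^a$, $B=x^b$, $P=f$, $L=0$. Put $D=\lfloor(m+2)^2/4\rfloor$.

\begin{lemma}\label{lem:principal}
If $r_s\ne0$, the trivial solution is simple, and so lies on a unique sheet, which we call the \emph{principal sheet}. If $r_s=0\ne r_{s-1}$, it has multiplicity $D$. For $r\in\Omega$, the best approximation is an analytic continuation of the principal sheet.
\end{lemma}

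\begin{proof}
The equations $K_A=K_B=0$ are linear in $f$. At $t=0$, their terms of lowest weight in $(A,B)$ come from the lowest term of $f$. They are the equations over the origin for $s=0$ if $r_s\ne0$, and for $s=1$ if $r_s=0\ne r_{s-1}$. The first two claims follow from Lemma \ref{lem:finite} and (F3).

Let $r\in\Omega$ and $0<t\le1$, and let $P$ be the optimal error on $[-t,t]$. By Rolle's theorem, $P'$ has at most $m$ zeros in $[-t,t]$, counted with multiplicity. So the alternation points are $\pm t$ and $m$ simple zeros of $P'$. We obtain a solution with $\gcd(A,U)=\gcd(B,V)=1$. The divided difference $\lambda(f)$ is a value of $f^{(m+1)}/(m+1)!$ on the interval, so it is non-zero. Hence the solution is simple. It is continuous in $(t,r)$ and tends to the trivial solution as $t\to0$. Finally, $r_s=f^{(m+1)}(0)/(m+1)!\ne0$.
\end{proof}

For $s\ge2$ we have not shown that $\pi$ is finite. The following lemma serves instead.

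\begin{lemma}\label{lem:bounded}
Let $r_1,\dots,r_s\in\C$ be algebraically independent over $\Q$. As $t\to0$, every sheet tends to a solution over $(0,r)$. If this limit has $L\ne0$, the sheet is holomorphic at $t=0$.
\end{lemma}

\begin{proof}
Regard the sheet as a solution over the field of Puiseux series in $t$ with coefficients in $\overline{\Q(r)}$. Give this field a $t$-adic absolute value, with $|t|<1$. The derivations $\partial_i=\partial/\partial r_i$ and $t\,\partial/\partial t$ act on it and do not increase absolute values.

Let $\varrho$ be the largest absolute value of a root of $P^2-L^2$, and suppose that $\varrho>1$. Rescale $x$ by an element of absolute value $\varrho$ and pass to the residue field. We obtain a solution over $(t,r)=0$ with $P^2-L^2\ne x^{2n}$. By Lemma \ref{lem:zero} it has $L\ne0$. So on the original sheet $|L|=\varrho^n$.

For $|x|<1$ we have $|P(x)-P(t)|\le\varrho^{n-1}<|L|$. Hence $P+L$ has no root in the open unit disc. In particular $B$ has none, $m$ is odd, and $E=x^2-t^2$.

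We claim that $R$ has no root in the disc either. Applying $\partial_i$ to \eqref{eq:sys} and using Lemma \ref{lem:smooth}(d) gives
\[
\lambda(x^{n-i})=\lambda(f)\,\partial_iL/L\qquad(1\le i\le s).
\]
So $|\lambda(x^j)|\le|\lambda(f)|$ for $j<n$, and then also for $j=n$. Now $nR$ is the polynomial part of $(x^2-t^2)f'/w$, and $1/w=\sum_j\lambda(x^j)x^{-j-1}$. So every coefficient of $R$ has absolute value at most $|\lambda(f)|$.

On the other hand, $L$ is homogeneous of weight $n$, so Euler's identity gives
\[
\lambda(f)\,\frac tL\frac{\partial L}{\partial t}=n\lambda(f)-\sum_i i\,r_i\lambda(x^{n-i})=\lambda(xf')=\lambda(xP')=\frac n2\bigl(R(t)+R(-t)\bigr).
\]
Since $|L|\ne1$, the left side has absolute value $|\lambda(f)|$. Hence $|R(0)|=|\lambda(f)|$, which proves the claim.

Let $A$ have $a'$ roots in the disc. Then $P'=nABR$ has exactly $a'$ roots there, while $P-L$ has at least $2a'+2$. But in residue characteristic zero, a polynomial with $\nu\ge1$ roots in the disc has a derivative with exactly $\nu-1$, by the Newton polygon. This contradiction shows that $\varrho\le1$, so the sheet has a limit.

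By Lemma \ref{lem:smooth}(a), $X\cap\{t=0,\ L\ne0\}$ is smooth of dimension $s$. By generic smoothness, its points over our generic $r$ are simple. This gives the last claim.
\end{proof}

\subsection{Isolating an alternating group}

\begin{proposition}\label{prop:local}
Let $m,s\ge2$. Let $z$ be a point of $\{t=r_s=0\}$ outside a certain proper algebraic subset, and let $\Gamma$ be the monodromy group of a small ball about $z$. Then there are a $\Gamma$-invariant set $\Sigma$ of $D$ sheets, and a subset $O\subseteq\Sigma$ of $d_{m+2}$ sheets containing the principal sheet, such that $\Gamma\supseteq\Alt(O)$. Here $\Alt(O)$ fixes every sheet outside $O$.
\end{proposition}

\begin{proof}
\emph{Step 1: the solutions over $z$ with $L=0$.} At $z$ we may assume that $f=x^{m+2}\prod_{i=1}^{s-1}(x-v_i)$, with the $v_i$ distinct and non-zero. We claim that, for generic $z$, every non-trivial solution with $L=0$ has a polynomial $P$ with $s+1$ distinct roots.

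Otherwise there is a family of such solutions, locally holomorphic in $v$, whose distinct non-zero roots $\xi_1,\dots,\xi_k$ number at most $s-1$. If $n_l$ is the multiplicity of $\xi_l$, then $\sum_ln_l\xi_l^j=\sum_iv_i^j$ for $1\le j\le s$. Differentiating in $v_i$ shows that $(1,v_i,\dots,v_i^{s-1})$ is a linear combination of the $k$ vectors $(1,\xi_l,\dots,\xi_l^{s-1})$. By Vandermonde's determinant, $v_i$ is one of the $\xi_l$. So the two sets of roots agree, and then all $n_l=1$. Thus $P=f$, and the solution is trivial. This proves the claim.

Let $p_0$ be the trivial solution over $z$, and let $p_1,p_2,\dots$ be the finitely many others with $L=0$. Each is isolated in its fibre: for $p_0$ this follows from Lemma \ref{lem:principal}, and for the others from Lemma \ref{lem:cluster} with $\delta_0=t$. So, for a small ball, they have small disjoint neighbourhoods $W_i\subset X$ which are proper over the ball. The $W_i$ contain every solution over the ball with $t=L=0$. The sheets in each $W_i$ form a $\Gamma$-invariant set. Let $\Sigma$ be the set of the $D$ sheets in $W_0$.

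\emph{Step 2: the sheets outside $\Sigma$.} Let $\sigma\in\Gamma$ be given by a small loop about $t=0$, with $r$ fixed as in Lemma \ref{lem:bounded}. We claim that for every $g\in\Gamma$ the commutator $[g,\sigma]$ fixes all sheets outside $\Sigma$.

The sheets lying in no $W_i$ form an invariant set, and $\sigma$ fixes each of them by Lemma \ref{lem:bounded}. So $[g,\sigma]$ fixes them too.

In $W_i$, for $i\ge1$, apply Lemma \ref{lem:cluster} with $c_0=0$ and $\delta_0=t$. The equations $p_j=\psi_j$ determine $c_1,\dots,c_s$ holomorphically from $(t,r,\delta)$, since their Jacobian is a non-zero multiple of a Vandermonde determinant. For $1\le k\le s$ we may use $\tilde\delta_k=\delta_k(\eta_k/\eta_0)^{1/n_k}$ as coordinates in place of the $\delta_k$. They satisfy $\tilde\delta_k^{\,n_k}=\pm t^{n_0}$. So a loop with winding number zero about $t=0$ returns $\Delta$ to its initial value. By Lemma \ref{lem:smooth}(b) it fixes the sheets in $W_i$. A commutator is such a loop, which proves the claim.

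\emph{Step 3: the sheets in $\Sigma$.} Put $t=\varepsilon t'$ and $r_s=\varepsilon r'r_{s-1}$, and rescale $x$ by $\varepsilon$. Then
\[
f(\varepsilon x)/(r_{s-1}\varepsilon^{m+2})=x^{m+2}+r'x^{m+1}+O(\varepsilon).
\]
So the rescaled equations are a small perturbation of those of Solotareff's problem of degree $m+2$, with parameters $(t',r')$. For bounded $(t',r')$ and small $\varepsilon$, the $D$ solutions of that problem persist, counted with multiplicity, and they lie in $W_0$. This identifies its sheets with $\Sigma$. It also shows that every element of its monodromy group $G_1\subseteq\Sym(\Sigma)$ is the restriction of an element of $\Gamma$.

Let $O\subseteq\Sigma$ be the set of primitive sheets of that problem, and put $d=d_{m+2}$. If $m=2$, then $O=\Sigma$ and $G_1=\Sym(4)$. If $m\ge3$, then $d\ge6$, and $|G_1|\ge d!/2>(D-d)!$ by Theorem \ref{thm:sol}(c). So the kernel of the action of $G_1$ on $\Sigma\setminus O$ is non-trivial. Its action on $O$ is normalized by $\Alt(O)$, so it contains $\Alt(O)$. In both cases $G_1\supseteq\Alt(O)$.

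\emph{Step 4: the action of $\sigma$ on $\Sigma$.} Take $\sigma$ at $r'=1$, choosing $\varepsilon$ and $r_1,\dots,r_{s-1}$ so that Lemma \ref{lem:bounded} applies. For small $t'$, the sheets of each type remain near their limit in Lemma \ref{lem:inf}. So $\sigma$ preserves types. The sheet of type 1 is the principal sheet $p$, and it lies in $O$.

Let $\ell$ be the largest prime less than $m+2$, and let $\Lambda\subset O$ be the set of the $\ell$ sheets of type $\ell$. We show that $\sigma$ is an $\ell$-cycle on $\Lambda$.

In the remainder of $f$ on division by $x^{m+2-\ell}(x-\xi)^\ell$, the coefficient of $x^{m+1}$ is $r_s+\ell\xi r_{s-1}+O(\xi^2)$. It vanishes for some $\xi\sim-\varepsilon/\ell$. Let $h$ be the quotient for this $\xi$; its roots are close to the $v_i$. We obtain a solution over $(0,r)$ with
\[
L=0,\qquad P=x^{m+2-\ell}(x-\xi)^\ell h,\qquad U=V=(x-\xi)h .
\]
After rescaling, it is close to the limit of type $\ell$. It is isolated in its fibre, and $X$ has pure dimension $s+1$, so some sheet of $\Lambda$ tends to it. By Lemma \ref{lem:cluster}, the quantity $\delta^2$ belonging to the root $\xi$ has order $2(m+2-\ell)/\ell$ in $t$ on that sheet. This fraction has denominator $\ell$, so the orbit of the sheet under $\sigma$ is all of $\Lambda$.

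\emph{Step 5: conclusion.} Suppose $m\ge3$. Take $q\in\Lambda$, and take $g\in\Gamma$ acting on $\Sigma$ as the 3-cycle $(p\ \ q\ \ \sigma q)$. Then $\sigma g\sigma^{-1}$ acts on $\Sigma$ as the different 3-cycle $(p\ \ \sigma q\ \ \sigma^2q)$. By Step 2, $[g,\sigma]$ is a non-trivial element of $\Alt(O)$, fixing all other sheets. By Step 3, $\Gamma$ contains all its conjugates under $\Alt(O)$. These generate the simple group $\Alt(O)$.

If $m=2$, let $g$ act on $\Sigma$ as a transposition inside $\Lambda$. Then $[g,\sigma]$ is a 3-cycle, and its conjugates generate $\Alt(O)$.
\end{proof}

\subsection{From local to global}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $\mathcal N$ be the monodromy orbit of the principal sheet, let $N=|\mathcal N|$, and let $G$ be the group induced on $\mathcal N$. By homogeneity, $G$ is unchanged if we fix $t=1$.

On the principal sheet, $U$ and $V$ are coprime, and both tend to $f/x^{m+1}$ as $t\to0$. So $\Delta$ is generically squarefree on $\mathcal N$, and $P$ determines the solution. By Lemma \ref{lem:principal}, $\mathcal N$ is therefore the set of branches of the best approximation.

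For $s=1$ the result is contained in Theorem \ref{thm:sol}. Let $s\ge2$. By Proposition \ref{prop:local}, $N\ge d_{m+2}$ and $G$ contains a 3-cycle. By (F4) it suffices to show that $G$ is primitive.

Take a system of blocks of size at least 2, and let $\mathcal B$ be the block containing the principal sheet. Near a point of $\mathcal H$ with $r_s\ne0$, the principal sheet is single-valued, so $\mathcal B$ is invariant under the local monodromy.

The same holds near a point $z$ as in Proposition \ref{prop:local}. Indeed, a 3-cycle cannot move a block, so $O\subseteq\mathcal B$. Since $|O|>|\Sigma|/2$, every $g\in\Gamma$ satisfies $gO\cap O\ne\emptyset$. Hence $g\mathcal B=\mathcal B$.

Thus $\mathcal B$ is a well-defined set of sheets near $\mathcal H\setminus Y$, where $Y$ is an algebraic subset of codimension at least 2 in $\mathcal H$.

Choose a homogeneous polynomial function $y$ on $X$ which separates the sheets. After multiplying it by a non-zero homogeneous polynomial in $(t,r)$, we may assume that its values on the sheets are integral over $\C[t,r]$. Let $h$ be a coefficient of $\prod_{\mathcal B}(Z-y)$. It is single-valued and locally bounded, hence holomorphic, near $\mathcal H\setminus Y$. It is homogeneous, of weight $e$ say.

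Write $h=\sum_kh_k(r)t^k$. Each $h_k$ is holomorphic on $\mathcal H\setminus Y$, so it extends to $\mathcal H$ by Hartogs' theorem. It is homogeneous of weight $e-k$. Hence it is a polynomial, and it is zero for $k>e$. So $h$ is a polynomial.

Therefore $\prod_{\mathcal B}(Z-y)$ lies in $\C[t,r,Z]$ and divides the irreducible polynomial $\prod_{\mathcal N}(Z-y)$. It follows that $\mathcal B=\mathcal N$, and $G$ is primitive.
\end{proof}

A nested root expression, such as Algorithm 2 of \cite{DEM26} produces, defines a tower of fields over $\C(r)$. Each step adjoins a root of one polynomial.

\begin{corollary}\label{cor:tower}
Let $m\ge3$ and $n\ge m+2$, and let $N$ be as in Theorem \ref{thm:gen}. Every nested root expression for the best approximation on a non-empty open subset of $\Omega$ uses a polynomial of degree at least $N$ in its main variable. This remains true if radicals of any order are also allowed. For $s=1$ we have $N=d_n$, and the same holds on every open interval in $r>S_n$.
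\end{corollary}

\begin{proof}
Consider a tower whose steps are radical or of degree less than $N$. Every composition factor of the group of its Galois closure is cyclic or a subquotient of $\Sym(N-1)$. Since $N\ge6$, the simple group $\Alt(N)$ is neither.
\end{proof}

\section{Detailed discussion of examples}
We derive the polynomial of Example \ref{ex:4}. Let $n=4$, $A=x-u$ and $B=x-v$, and let $q_2$ be the coefficient of $x^2$ in $f-P$. The divided differences of $P$ at $(1,u,u)$ and at $(-1,v,v)$ vanish, so
\[
q_2=3u^2+2u+1+r(2u+1)=3v^2-2v+1+r(2v-1).
\]
The factorization $P'=4(x-u)(x-v)(x-\gamma)$ gives $u+v=-\gamma-3r/4$ and $q_2=-2uv-2\gamma(u+v)$. Subtracting the first two expressions for $q_2$ gives $u-v=2(r-4\gamma)/(r+12\gamma)$. Comparing their mean with the third gives $\rho_4(r,\gamma)=0$.

Collins' unknown, called $a$ in \cite{DEM26}, is $q_2$. In degree $n$, the corresponding coefficient $q_{n-2}$ is asymptotic to $-r^2(j-1)/(2j)$ on the sheets of type $j>1$, and is $o(r^2)$ on the sheet of type 1. For $n\ge4$ it therefore takes different values on two sheets of $O$. By Theorem \ref{thm:sol}(c), its minimal polynomial has degree exactly $d_n$. This polynomial is the analogue, in every degree, of Collins' quartic factor $\rho^*$.

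As a check, give $a$ weight 2. The terms of highest weight in the polynomial $\rho^*$ printed in \cite[Section 5.2]{DEM26} sum to $12a(3a+r^2)^3$, in agreement with Lemma \ref{lem:inf}. Also, the worked examples for $n=6$ and $n=7$ in \cite{RV6,RV7} lead to equations of degrees $8=d_6$ and $12=d_7$.

\section{Conclusion and further work}
For every $n\ge3$ and $r>S_n$, Solotareff's problem is solved by the least real root of one polynomial, which can be computed in polynomial time. For $n\ge5$, no nested root expression can use polynomials of smaller degree. With any number of parameters, for $m\ge2$ and on the region where $f^{(m+1)}$ has no zero in the interval, the Galois group of the best approximation contains the alternating group.

Several questions are left open. For $s\ge2$ we have not decided whether the group contains an odd permutation, and we have not determined $N$. We have also not treated the Galois groups in the regions where an end of the interval is not an alternation point, although Theorem \ref{thm:qe} covers those regions. Finally, that theorem is a complexity statement only. The equations $K_A=K_B=0$ may be a better starting point for practical computation.

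\end{document}
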